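# Planning for Someone Else's Delay: Quasi-Polynomial Bounds for Safe Interval Path Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** In safe interval path planning (SIPP), the optimal plans for all start times fit in a table with linearly many entries. An agent can therefore prepare for its own delay. This guarantee does not cover the delay of an obstacle or of another agent.

**Objectives:** We ask how many plans must be prepared when $d$ timing parameters are unknown during planning and revealed before execution.

**Methods:** For the upper bound, we repeatedly square a matrix of arrival time functions with symbolic parameters. For the lower bound, a Towers of Hanoi recursion moves the digits of the delay between two clocks.

**Results:** If the windows, durations and start time of an $M$-edge SIPP graph are affine in the parameters, then $M^{O(d\log M)}$ plans suffice. For $d\le M^{1-\varepsilon}$, some problems require $M^{\Omega(d\log M)}$ plans, even if the map is series-parallel, the durations are constant integers written in binary, each parameter merely shifts some windows, and any valid plan is acceptable. Assuming that formula satisfiability admits no exponential improvement on exhaustive search, no polynomial-time precomputation can respond to a single delay in time $M^{1-\varepsilon}$.

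**Conclusions:** The worst-case size of a universal plan is $M^{\Theta(d\log M)}$ for $d\le M^{1-\varepsilon}$. One late train is enough to turn a linear table into a superpolynomial one.

## 1 Introduction

An agent that shares its world with trains, doors and other robots rarely knows in advance exactly when things will happen. If the missing times become known just before it has to act, it would like to look up a prepared plan. Preparing for every contingency is known as universal planning, and its usual drawback is exponential size [14].

Thomas et al. [22] study an exception. In SIPP [20], when the only unknown is the agent's start time, linearly many plans cover all cases (see also [11]). This is the basis of *replanning in advance* for railways [16, 17], where a delayed train looks up its new route. Every other train must then recompute its own table, because one of its obstacles has moved. Could the other trains have prepared as well? More generally, which unknown times can be planned for compactly?

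A delayed obstacle looks no harder than a delayed start. There is still one unknown number, durations are still constant, and arrival time functions still have slopes $0$ and $1$. Indeed, delaying *all* obstacles is the same as starting early. We show that delaying only some of them changes the problem substantially. For SIPP graphs with $M$ edges, we prove the following.

1. **Upper bound (Theorem 4).** If all times and durations are affine in $d$ parameters, an optimal universal plan of size $M^{O(d\log M)}$ can be constructed. For fixed $d$, a lookup takes $O(\log^2M)$ arithmetic operations.
2. **Lower bound (Theorem 10, Corollary 11).** For $d\le M^{1-\varepsilon}$, this size is optimal up to the constant in the exponent, already for $d$ pure delays. The instances use integers of $O(\log^2M)$ bits. Each integer delay has its own unique valid plan, so accepting suboptimal plans does not help.
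3. **The source of the growth (Theorem 5, Corollary 11).** Suppose there is one delay and every route consists of at most $r$ alternating runs of delayed and undelayed edges, where $3\le r\le M$. Then the worst-case size is $M^{\Theta(\log r)}$.
4. **Other representations (Theorems 14 and 15).** Under a hypothesis on formula satisfiability, deciding whether the goal is reachable for every delay takes time $M^{\Omega(\log M)}$. Under the same hypothesis, no structure built in polynomial time answers queries polynomially faster than a fresh search.

### 1.1 Running Example: A Courier and a Late Train

A courier leaves at time $0$. A detour reaches the customer in 25 minutes. The direct road takes 5 minutes to a level crossing and 5 more beyond it. A train occupies the crossing during $[\theta-10,\theta+10)$, where $\theta\in[0,20]$ is its delay.

| Delay | Optimal plan | Arrival time |
|---|---|---|
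| $0\le\theta\le10$ | wait for the train to pass | $15+\theta$ |
| $10<\theta\le15$ | take the detour | $25$ |
| $15<\theta\le20$ | cross ahead of the train | $10$ |

This table is a universal plan of size three. Its arrival time rises and then falls, whereas a later *start* can never give an earlier arrival. The linear bound rests on that monotonicity.

We first recall the model and the linear bound. We then construct universal plans, prove the lower bounds on space and time, and discuss consequences and earlier work.

## 2 Background

### 2.1 Safe Interval Path Planning

Thomas et al. compile the safe intervals of states and actions into one departure window per edge, and we work with the result. A *network* has $n$ states, $M\ge2$ directed edges, an origin $s$, a goal $g$ and a start time $t_0$. Parallel edges are allowed, and no state is isolated.

Edge $e$ has a duration $\delta_e\ge0$ and a window $[\alpha_e,\beta_e)$, whose ends may be infinite. Waiting is allowed, so its *arrival time function* (ATF) is

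$$
A[e](t)=\begin{cases}\max(t,\alpha_e)+\delta_e&\text{if }\max(t,\alpha_e)<\beta_e,\\ \infty&\text{otherwise.}\end{cases}\tag{1}
$$

The ATF $A[p]$ of a path is the composition of its edge ATFs. The *compound ATF* $A[u,v]$ is the minimum of $A[p]$ over all paths from $u$ to $v$. All these functions are nondecreasing.

A *plan* is a path $p$ from $s$ to $g$. It is *valid* if $A[p](t_0)<\infty$, and *optimal* if in addition no plan arrives earlier.

Fix a source $u$ and a time $t$, and let $a_v=A[u,v](t)$. An edge $e=(x,y)$ is *tight* if $A[e](a_x)=a_y<\infty$. Every path of tight edges from $u$ arrives as early as possible. Dijkstra's algorithm applies to these networks [10], and it reaches every state with $a_v<\infty$ by a simple path of tight edges.

### 2.2 Any-start-time Planning

An ATF consists of pieces, each given by a *formula* $z$, $t+z$ or $\infty$. A *breakpoint* is a time at which the formula changes. The following linear bound is known [11, 22]. We include a short proof because our algorithm depends on it.

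**Lemma 1.** *In a network with $m$ edges, every compound ATF has at most $4m+1$ breakpoints.*

*Proof.* Discard edges with empty windows, and write $a_x(t)=A[u,x](t)$. Call $e=(x,y)$ *early* if $a_x(t)<\alpha_e$, *closed* if $a_x(t)\ge\beta_e$, and *open* otherwise. Since $a_x$ is nondecreasing, each edge changes status at most twice. Thus $2m$ points cut the time axis into intervals on which all statuses are constant.

Fix such an interval. Let $\Delta$ be the least duration of a path of open edges from $u$ to $v$. Let $\rho$ be the minimum, over early edges $e$, of $\alpha_e+\delta_e$ plus the least duration of a path of open edges from the head of $e$ to $v$. Empty minima are $\infty$.

We have $a_y\le a_x+\delta_e$ on open edges and $a_y\le\alpha_e+\delta_e$ on early edges. Hence $a_v(t)\le\min(t+\Delta,\rho)$. Conversely, a tight path to $v$ has no closed edge. Cutting it at its last early edge, if it has one, gives the reverse inequality. So $a_v(t)=\min(t+\Delta,\rho)$, which adds at most one breakpoint in each of the at most $2m+1$ intervals. ∎

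### 2.3 Problem Statement: Any-delay Planning

The unknowns are $\theta=(\theta_1,\dots,\theta_d)$. They range over a region $\Theta$ given by linear inequalities and are revealed before the agent departs.

**Definition 2.1.** In an *affine problem*, $t_0$, the durations and the finite window ends are affine functions of $\theta$. Durations are nonnegative on $\Theta$.

**Definition 2.2.** A *delay problem* is an affine problem in which $t_0$ and the durations are constant and each edge belongs to a *timetable* $i\in\{0,\dots,d\}$. The window of the edge is a constant interval shifted by $\theta_i$, where $\theta_0=0$.

**Definition 2.3.** A *universal plan* is a partition of $\Theta$ into convex cells. Each cell is labeled either with a plan that is optimal throughout it or with the fact that no plan is valid there. The *size* is the number of cells.

Any-start-time planning is the delay problem with a single delayed edge, of window $[\theta_1,\infty)$, placed in front of the origin. In statements about running time, all coefficients are rational and written in binary.

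Consider a plan whose edges are numbered $1,\dots,m$. By (1), it departs along its $k$th edge at time

$$
\tau_k=\max\Big\{t_0+\sum_{l<k}\delta_l,\ \max_{i\le k}\Big(\alpha_i+\sum_{i\le l<k}\delta_l\Big)\Big\}.\tag{2}
$$

It is valid exactly when $\tau_k<\beta_k$ for all $k$, and it then arrives at $\tau_m+\delta_m$.

**Lemma 2.** *In a delay problem with integer data, a plan that is valid at $(\lfloor\theta_1\rfloor,\dots,\lfloor\theta_d\rfloor)$ is valid at $\theta$.*

*Proof.* By (2), validity is a conjunction of inequalities $\theta_i-\theta_j<\kappa$ with $\kappa$ an integer. If $\lfloor\theta_i\rfloor-\lfloor\theta_j\rfloor\le\kappa-1$, then $\theta_i-\theta_j<\kappa$. ∎

## 3 Solving Any-delay Planning

One could run Dijkstra's algorithm with $\theta$ left symbolic, splitting $\Theta$ whenever a comparison depends on $\theta$. The comparisons are made one after another, so this gives only an exponential bound.

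We instead make polynomially many comparisons at once, in logarithmically many rounds. This requires planning the second half of a journey before knowing when the first half ends. That is an any-start-time problem, and Lemma 1 keeps its answer small.

### 3.1 Representing ATFs with Unknown Parameters

A *description* of an ATF on a cell $C$ lists points $b_1<\dots<b_k$ and a formula $z$, $t+z$ or $\infty$ for each of $(-\infty,b_1),[b_1,b_2),\dots,[b_k,\infty)$. Its *numbers*, the $b_i$ and the $z$, are affine functions of $\theta$. It must be correct for every $\theta\in C$. It is *reduced* if adjacent formulas differ for every $\theta\in C$.

To *sort* a finite set of affine functions on $C$ is to split $C$ into the nonempty subcells on which their order, including ties, is constant. Sorting $N$ functions introduces $\binom N2$ hyperplanes. An arrangement of $H$ hyperplanes in $\mathbb R^d$ has at most $(2H+1)^d$ faces, so sorting creates at most $N^{2d}$ subcells. They can be enumerated by inserting the hyperplanes one at a time and testing nonemptiness by linear programming.

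**Lemma 3.** *Suppose a family of ATFs has descriptions on $C$. Let $\mathcal N$ consist of their numbers and $0$, and sort*

$$
\mathcal N'=\{z_1+z_2-z_3-z_4: z_1,z_2,z_3,z_4\in\mathcal N\}.
$$

*On each resulting subcell, any function $\min_i f_i'\circ f_i$ with $f_i,f_i'$ in the family has a reduced description with numbers in $\mathcal N'$. This description can be computed in polynomial time from the sorted order.*

*Proof.* On a subcell, the distinct values of $\mathcal N'$ cut the time axis into a fixed sequence of right-open intervals. Fix one of them, $I$. For each $z\in\mathcal N'$, the truth of $t\ge z$ is constant on $I$ and is determined by the order.

Each $f_i$ therefore has a single formula on $I$. There are three cases.

- If the formula is $\infty$, so is that of the composition.
- If it is $z$, then comparing $z$ with the listed points $b$ of $f_i'$ determines which formula of $f_i'$ applies.
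- If it is $t+z$, then the relevant tests are $t\ge b-z$, and $b-z\in\mathcal N'$.

Hence $f_i'\circ f_i$ has a single formula on $I$, of the form $\infty$, $z_1+z_2$ or $t+z_1+z_2$.

Two formulas of equal slope are compared by the order of their constants, which lie in $\mathcal N'$. For different slopes, $t+z_3+z_4\ge z_1+z_2$ is the test $t\ge z_1+z_2-z_3-z_4$. So one formula attains the minimum throughout $I$ and throughout the subcell. The order also shows which adjacent intervals have equal formulas, and we merge those. ∎

### 3.2 Building the Universal Plan by Doubling

Let $F^h_{uv}$ be the minimum ATF over walks from $u$ to $v$ with at most $h$ edges. Since ATFs are nondecreasing,

$$
F^{2h}_{uv}=\min_x F^h_{xv}\circ F^h_{ux}.\tag{3}
$$

**Algorithm 1.** Begin with the single cell $\Theta$, and apply each step to every current cell.

1. Sort the finite window ends. This identifies the empty windows, so (1) gives a description of every $A[e]$.
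2. Apply Lemma 3 to the edge ATFs and the identity function to obtain all $F^1_{uv}$.
3. For $h=1,2,4,\dots$, while $h<n$, apply Lemma 3 and (3) to obtain all $F^{2h}_{uv}$. The final functions are the $A[u,v]$.
4. Apply Lemma 3 with the constant function $t_0$. Each $a_v=A[s,v](t_0)$ is now affine or infinite throughout the cell.
5. Sort the finite numbers among $a_x$, $a_y$, $a_x+\delta_e$, $\alpha_e$, $\alpha_e+\delta_e$ and $\beta_e$, taken over all edges $e=(x,y)$. Label each cell with a tight path from $s$ to $g$ if one exists.

**Theorem 4.** *Every affine problem has a universal plan of size $M^{O(d\log M)}$. It can be computed in time $M^{O(d\log M)}$ times a polynomial in the input length. For fixed $d$, it can be stored so that the cell containing a given $\theta$ is found with $O(\log^2M)$ arithmetic operations.*

*Proof.* After Step 5, the set of tight edges is constant on each cell. A tight path from $s$ to $g$ is therefore optimal throughout its cell, and one exists whenever $a_g<\infty$.

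We next show that every sorted set has polynomial size. Form a network with layers $0,\dots,h$, each containing a copy of every state. Between consecutive layers, place a copy of every edge. Also join each state to its next copy by an always-open edge of duration zero.

For each $\theta$, the function $F^h_{uv}$ is a compound ATF of this network. By Lemma 1, its reduced description lists at most $4h(M+n)+1$ points. Since $h<2n\le4M$, we have $|\mathcal N|=O(M^4)$ in every round.

Each round thus splits a cell into $M^{O(d)}$ subcells. There are at most $\lceil\log_2n\rceil+4$ rounds, which gives the size bound.

In each application of Lemma 3, a new number is a signed sum of at most four old ones. Coefficients therefore keep polynomial bit length, and the time bound follows.

The cells of successive rounds form a tree of depth $O(\log M)$. Choosing a child is point location among $M^{O(1)}$ hyperplanes. In fixed dimension, point location among $H$ hyperplanes takes $O(\log H)$ operations after polynomial preprocessing [9]. ∎

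The input may also be given before compilation, as $M$ locations, moves and unsafe intervals with affine ends. Shifting the obstacles can then create or destroy safe intervals. One preliminary round handles this: sort the start time, the interval ends, and the interval ends minus the move durations. On each resulting cell, the SIPP graph is fixed, has polynomial size and has affine windows. Theorem 4 therefore covers this input too.

### 3.3 Cases with Polynomial Size

A *leg* of a path in a delay problem is a maximal run of consecutive edges from one timetable.

**Theorem 5.** *Suppose every simple path from the origin of a delay problem has at most $r$ legs, where $r\ge2$. Then the size and construction time in Theorem 4 hold with exponent $O(d\log r)$.*

*Proof.* We may assume that $r\le n$ and, after dropping unused delays, that $d\le M$. Let $G^i_{uv}$ be the compound ATF of timetable $i$ alone, without its delay. Steps 1–3 with no parameters compute these functions in polynomial time. The delayed version, $G^i_{uv}(t-\theta_i)+\theta_i$, has a description on all of $\Theta$.

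Now let $F^h_{uv}$ range over walks with at most $h$ legs. Then $F^1_{uv}$ is the minimum of the $d+1$ functions above, and (3) still holds. Moreover, $F^h_{uv}$ is a compound ATF of a polynomial-size network with $h$ layers, each offering a separate copy of every timetable. Lemma 1 again bounds the descriptions. After $\lceil\log_2r\rceil$ doublings we have $F^h_{sv}=A[s,v]$, and Steps 4 and 5 finish the construction. ∎

**Observation 6.** *A delay problem with $k$ distinct durations has a universal plan of size $M^{O(kd)}$. A problem with one delay, integer data and $\Theta=[0,U-1]$ has one of size at most $2U-1$.*

*Proof.* By (2), the validity of simple plans and the order of their arrival times depend only on signs of expressions $\theta_i-\theta_j-\kappa$. Here $\kappa$ is a difference of two undelayed window ends (or $t_0$), plus an integer combination of the durations with coefficients in $[-n,n]$. There are $M^{O(k)}$ such hyperplanes. In the second case every $\kappa$ is an integer, so the integers and the open intervals between them serve as cells. ∎

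## 4 On the Space Complexity of Any-delay Planning

We now show that a table with one plan for every integer delay can be unavoidable, even when the network is far smaller than the range of delays. Until Theorem 10, there is a single delay $\theta$.

Fix integers $q\ge2$ and $L\ge1$. Let $U=q^L$ and $w_j=q^{L-j}$. We write an integer delay $0\le\theta<U$ in base $q$:

$$
\theta=\sum_{j=1}^Lc_jw_j,\qquad P_j=\sum_{i\le j}c_iw_i,\qquad R_j=\theta-P_j.
$$

Thus $0\le R_j<w_j$.

All networks in this section are acyclic. We allow negative durations while building them and remove these in Section 4.5. The ATFs (1) are nondecreasing whatever the signs of the durations.

### 4.1 Worked Example: Moving Two Digits

Think of the courier as carrying two clocks. An undelayed window reads the time $t$, and a delayed window reads $\theta-t$. The readings always sum to $\theta$, so traveling transfers an amount from one clock to the other.

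A bundle of $q$ parallel edges can read one digit of a clock, provided that all higher digits of that clock are zero. It can then transfer an amount that depends on the digit. It cannot usefully transfer the whole digit: every edge would arrive in the same interval, so waiting for the wrong edge would cost nothing.

We therefore transfer half of the digit with delayed windows and the other half with undelayed windows. Between these two steps, the higher digits must be moved out of the way.

For $q=10$ and $\theta=46$, the process is as follows. The $X$ stages read $\theta-t$, the $Y$ stages read $t$, and a bar denotes undoing a stage.

| After stage | start | $X_1$ | $Y_1$ | $X_2$ | $\bar Y_1$ | $\bar X_1$ | $Y_2$ | $X_1$ | $Y_1$ |
|---|---|---|---|---|---|---|---|---|---|
| $t$ | 0 | 20 | 40 | 43 | 23 | 3 | 6 | 26 | 46 |
| $\theta-t$ | 46 | 26 | 6 | 3 | 23 | 43 | 40 | 20 | 0 |

This is the classical Towers of Hanoi puzzle with three pegs in a row [21]. The leading digit is the smallest disc, and a half-transferred digit sits on the middle peg. Each additional digit multiplies the range of delays by $q$, but the number of stages only by about three.

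### 4.2 Stages That Penalize Waiting

A *stage* is a set of parallel edges between two states. A *chain* is a series of stages, written in order of travel.

**Definition 4.1.** For a fixed delay, a chain *carries $t$ to $t'$* if it has a path $p^*$ with $A[p^*](t)=t'$, and $A[p](\tau)>t'$ for every other pair consisting of a path $p$ through the chain and a time $\tau\ge t$.

In words, any deviation makes the agent strictly late. If $K$ carries $t$ to $t'$ and $K'$ carries $t'$ to $t''$, then $KK'$ carries $t$ to $t''$. Indeed, a deviation in $K$ makes the agent enter $K'$ after $t'$, which is itself a deviation in $K'$. The empty chain carries every time to itself.

We use undelayed and delayed windows of width $w_j$:

$$
\mathrm{Fix}_j(a)=[\,aw_j,\ (a+1)w_j),\qquad
\mathrm{Del}_j(a)=[\,\theta+1-(a+1)w_j,\ \theta+1-aw_j).
$$

An integer $t$ lies in $\mathrm{Fix}_j(a)$ exactly when $\lfloor t/w_j\rfloor=a$. It lies in $\mathrm{Del}_j(a)$ exactly when $\lfloor(\theta-t)/w_j\rfloor=a$.

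For each $j$, fix a nonempty set $D_j\subseteq\{0,\dots,q-1\}$ whose elements all have the same parity. Write $c^-=\lfloor c/2\rfloor$ and $c^+=\lceil c/2\rceil$. Each of the following stages has one edge, labeled $c$, for every $c\in D_j$.

| Stage | Window | Duration | Window translated by the duration |
|---|---|---|---|
| $X_j$ | $\mathrm{Del}_j(c)$ | $c^-w_j$ | $\mathrm{Del}_j(c^+)$ |
| $Y_j$ | $\mathrm{Fix}_j(c^-)$ | $c^+w_j$ | $\mathrm{Fix}_j(c)$ |
| $\bar Y_j$ | $\mathrm{Fix}_j(c)$ | $-c^+w_j$ | $\mathrm{Fix}_j(c^-)$ |
| $\bar X_j$ | $\mathrm{Del}_j(c^+)$ | $-c^-w_j$ | $\mathrm{Del}_j(c)$ |
| $Z_j$ | $\mathrm{Del}_j(c)$ | $0$ | $\mathrm{Del}_j(c)$ |

**Lemma 7.** *If $t$ lies in the window of an edge $e$ of one of these stages, then the stage carries $t$ to $t+\delta_e$.*

*Proof.* On a parity class, $c$, $c^-$ and $c^+$ are all strictly increasing in $c$. Within a stage, the windows are therefore disjoint. The translated windows are also disjoint and occur in the same order.

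Taking $e$ from a time later than $t$ arrives later or fails. An edge whose window precedes that of $e$ has already closed at time $t$. An edge whose window follows that of $e$ either fails or arrives within its own translated window. That window lies entirely after the translated window of $e$, which contains $t+\delta_e$. ∎

### 4.3 Moving Digits Between the Clocks

Let $H_0$ and $\bar H_0$ be empty chains, and define

$$
H_j=H_{j-1}\,X_j\,\bar H_{j-1}\,Y_j\,H_{j-1},\qquad
\bar H_j=\bar H_{j-1}\,\bar Y_j\,H_{j-1}\,\bar X_j\,\bar H_{j-1}.
$$

Every occurrence is a fresh copy, so each of $H_j$ and $\bar H_j$ has $3^j-1$ stages.

**Lemma 8.** *Suppose $c_i\in D_i$ for all $i\le j$. For every integer $u$ with $0\le u\le R_j$, the chain $H_j$ carries $u$ to $P_j+u$, and $\bar H_j$ carries $P_j+u$ to $u$.*

*Proof.* The case $j=0$ is immediate. For $j\ge1$, write $c=c_j$, $w=w_j$ and $P=P_{j-1}$, and put

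$$
u_0=u,\qquad u_1=u+c^-w,\qquad u_2=u+cw.
$$

Since $R_{j-1}=cw+R_j$, all three numbers lie in $[0,R_{j-1}]$. By induction, $H_{j-1}$ carries each $u_i$ to $P+u_i$, and $\bar H_{j-1}$ carries it back.

Both $u$ and $R_j-u$ lie in $[0,w)$. For $i=0,1,2$, the values of $\lfloor u_i/w\rfloor$ are therefore $0,c^-,c$. The values of $\lfloor(\theta-P-u_i)/w\rfloor$ are $c,c^+,0$. By Lemma 7,

- $X_j$ carries $P+u_0$ to $P+u_1$, and $\bar X_j$ carries $P+u_1$ to $P+u_0$;
- $Y_j$ carries $u_1$ to $u_2$, and $\bar Y_j$ carries $u_2$ to $u_1$.

The five parts of $H_j$ thus act as

$$
u_0\ \to\ P+u_0\ \to\ P+u_1\ \to\ u_1\ \to\ u_2\ \to\ P+u_2=P_j+u.
$$

The five parts of $\bar H_j$ pass through the same values in reverse. ∎

### 4.4 Testing Digits

**Lemma 9.** *For any nonempty sets $S_1,\dots,S_L\subseteq\{0,\dots,q-1\}$, there is a series-parallel network $\mathrm{Box}(S_1,\dots,S_L)$ with at most $6^Lq$ edges that behaves as follows when entered at time $0$ with an integer delay $0\le\theta<U$.*

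1. *It has a valid path if and only if $c_j\in S_j$ for all $j$.*
2. *In that case the valid path is unique, ends at time $0$, and determines $\theta$.*

*Proof.* First consider sets $D_j$ of a single parity each. Let $E$ be one edge with undelayed window $[0,1)$ and duration $0$, and put

$$
T_j=H_{j-1}\,Z_j\,\bar H_{j-1}\,E.
$$

Suppose $c_i\in D_i$ for all $i<j$, and enter $T_j$ at time $0$. By Lemma 8, $H_{j-1}$ carries $0$ to $P_{j-1}$, and $\bar H_{j-1}$ carries $P_{j-1}$ to $0$. Note that $P_{j-1}\in\mathrm{Del}_j(c_j)$.

If $c_j\in D_j$, then $H_{j-1}Z_j\bar H_{j-1}$ carries $0$ to $0$, using the edge of $Z_j$ labeled $c_j$. Every other path fails or reaches $E$ after time $0$. All times are integers, so such a path misses the window of $E$.

If $c_j\notin D_j$, then every path reaches $Z_j$ no earlier than $P_{j-1}$, and no window of $Z_j$ contains $P_{j-1}$. Any path that gets through $Z_j$ therefore enters $\bar H_{j-1}$ after $P_{j-1}$. It too fails or misses the window of $E$.

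By induction on $j$, the chain $T_1\cdots T_L$ has a valid path exactly when $c_j\in D_j$ for all $j$. That path is unique and ends at time $0$. The labels of its $Z$ edges are $c_1,\dots,c_L$. The chain has $\sum_{j=1}^L2\cdot3^{j-1}=3^L-1$ stages, each with at most $q$ edges.

For general $S_j$, consider the at most $2^L$ ways to choose, for every $j$, a nonempty parity class $D_j$ of $S_j$. Put the corresponding chains in parallel. A digit sequence in $S_1\times\dots\times S_L$ belongs to exactly one choice, and any other sequence belongs to none. ∎

### 4.5 Counting the Plans

We first remove the negative durations. Number the states $\ell(v)=0,1,2,\dots$ in topological order, beginning at the origin, and fix an integer $Q\ge U$. For each edge $e=(x,y)$, shift its window by $Q\ell(x)$ and add $Q(\ell(y)-\ell(x))$ to its duration.

All original durations exceed $-U$, so the new ones are positive. The new ATF satisfies

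$$
A'[e](t+Q\ell(x))=A[e](t)+Q\ell(y).
$$

For every delay, exactly the same plans are therefore valid. With $Q=U$, all numbers are integers of magnitude $O(MU)$. We apply this transformation to every finished network below. Subdividing the edges then gives an ordinary SIPP instance on a planar map whose locations are always safe.

**Theorem 10.** *For all integers $q\ge2$ and $L,d\ge1$, there is a series-parallel delay problem with at most $d\,6^Lq$ edges, integer data, positive durations and $\Theta=[0,q^L-1]^d$ such that:*

1. *the goal is reachable for every $\theta\in\Theta$;*
2. *exactly one plan is valid at each of the $q^{Ld}$ integer points of $\Theta$, and these plans are pairwise distinct;*
3. *every plan has fewer than $d\,3^L$ edges.*

*Proof.* Take every $S_j$ to be $\{0,\dots,q-1\}$. Connect $d$ copies of $\mathrm{Box}(S_1,\dots,S_L)$ in series, with the $i$th copy using the delay $\theta_i$, and start at time $0$.

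At an integer point, Lemma 9 shows that each copy has exactly one valid path. This path determines $\theta_i$ and enters the next copy at time $0$. That proves the second claim, and Lemma 2 then gives the first. The third follows from the number of stages. Making the durations positive preserves all three. ∎

**Corollary 11.** *Fix $\varepsilon>0$, let $M$ be sufficiently large, and let $1\le d\le M^{1-\varepsilon}$. Among problems with at most $M$ edges, the worst-case size of a smallest universal plan is*

$$
M^{\Theta(d\log M)},
$$

*both for delay problems and for affine problems. For one delay and at most $r$ legs on every simple path from the origin, where $3\le r\le M$, it is $M^{\Theta(\log r)}$.*

*Proof.* The upper bounds are Theorems 4 and 5. For the first lower bound, put

$$
m=\lfloor M/d\rfloor,\qquad q=\lfloor\sqrt m\rfloor,\qquad L=\lfloor\log_{36}m\rfloor.
$$

Then $d\,6^Lq\le M$ and $q^{Ld}=m^{\Omega(d\log m)}$, while $m\ge\lfloor M^\varepsilon\rfloor$.

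For the second, take $d=1$ and $q=\lfloor\sqrt M\rfloor$. Let $L=\min(\lfloor\log_3r\rfloor,\lfloor\log_{36}M\rfloor)$, which is $\Omega(\log r)$. Every path has fewer than $3^L\le r$ edges, and $q^L=M^{\Omega(\log r)}$. ∎

These lower bounds count distinct valid plans, so they apply to any library of plans, however it is indexed. With one uniformly random integer delay, a library of $N$ plans contains a valid one with probability at most $N/U$.

Taking $q=2^L$ gives $M=U^{o(1)}$. The brute-force table of Observation 6 is then optimal within a factor of two.

### 4.6 One Late Train Suffices

The delayed windows can all be caused by the obstacle of our running example. Model a train by a passing time $\Lambda$ and distinct times $h_1<h_2<\cdots$ at which its head is due at successive crossings. It blocks crossing $i$ during $[h_i+\theta,h_i+\Lambda+\theta)$. We impose no restriction on the length of the train or the geometry of its track.

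**Observation 12.** *For $d=1$, the first two claims of Theorem 10 hold, with at most four times as many edges, when the only delayed object is one train.*

*Proof.* Use $Q=U+2M+2$, so that every duration is at least $2M+3$. Consider a delayed edge $e$ with window $[a_e+\theta,b_e+\theta)$. Replace it by four consecutive edges with durations $\lambda_e$, $1$, $1$ and $\delta_e-\lambda_e-2$, where $\lambda_e\in\{1,\dots,2M\}$.

Let the second edge open at $a_e+\lambda_e+\theta$, and let the third close at $b_e+\lambda_e+1+\theta$. Impose no other constraints. The four edges together have ATF $A[e]$.

Choose the $\lambda_e$ greedily so that the numbers $a_e+\lambda_e$ are distinct and the numbers $b_e+\lambda_e$ are distinct. Fewer than $2M$ values are forbidden at each choice. Schedule the head of the train at the second edge at time $a_e+\lambda_e-\Lambda$, and at the third at time $b_e+\lambda_e+1$.

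For large $\Lambda$, all these times are distinct. The first blockage begins before time $0$. The second ends after every copy of $E$ has closed, and every plan ends with a copy of $E$. The train therefore imposes exactly the required constraints on plans. ∎

## 5 On the Time Complexity of Any-delay Planning

Theorem 10 leaves open the possibility of a compact representation that does not list plans. The network is itself such a representation, but each query costs a search taking $O(M\log M)$ operations. To compare with all other representations, we show that a network can evaluate formulas on the digits of its delays.

A *digit test* has the form "digit $j$ of $\theta_i$ lies in $S$", with $S$ nonempty.

**Lemma 13.** *Let $\varphi$ be a formula built with $\wedge$ and $\vee$ whose $\sigma$ leaves are digit tests. There is a series-parallel delay problem on $\Theta=[0,q^L-1]^d$, with at most $\sigma6^Lq$ edges, whose goal is reachable at an integer point exactly when $\varphi$ holds there. The goal is reachable throughout $\Theta$ exactly when $\varphi$ holds at every integer point.*

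*Proof.* Represent each test by a Box that leaves the other digits unrestricted. Use series composition for $\wedge$ and parallel composition for $\vee$. By induction, each part entered at time $0$ has a valid path exactly when its subformula holds, and every valid path ends at time $0$. The last claim follows from Lemma 2. ∎

The construction is explicit and spends time polynomial in the bit length on each edge. With $q=2^L$, each delay has $L^2$ bits, and a literal on one of these bits is a digit test. A Boolean formula with $\sigma$ leaves on $dL^2$ variables thus needs at most $\sigma12^L$ edges.

**Definition 5.1.** The *Formula-SAT hypothesis* (compare [1]) states that for every $\eta>0$ there is a $k$ such that satisfiability of formulas over $\wedge,\vee,\neg$ with $\nu$ variables and at most $\nu^k$ leaves cannot be decided in time $O(2^{(1-\eta)\nu})$.

We do not use the Exponential Time Hypothesis, whose refutation has been reported (see [18]). To our knowledge, the reported algorithms leave the hypothesis above open. Sections 3 and 4 use no hypothesis.

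### 5.1 Deciding Whether Every Delay Can Be Handled

The *coverage problem* asks whether the goal of a delay problem is reachable for every $\theta\in\Theta$. Theorem 4 decides it with exponent $O(d\log M)$.

**Theorem 14.**

1. *If coverage with one delay is decidable in polynomial time, then $\mathrm{FPT}=\mathrm W[1]$.*
2. *Under the Formula-SAT hypothesis, for no fixed $d$ is coverage decidable in time $M^{(d/20)\log_2M}$ times a polynomial in the input length.*

*Proof.* For the first claim, take a graph on the vertices $0,\dots,q-1$ and a clique size $k$, and set $L=k$. Let $\varphi$ be the disjunction of $(c_i=a)\wedge(c_j=b)$ over all $i<j$ and all pairs $a,b$ that are equal or nonadjacent.

The formula holds at every integer delay exactly when there is no $k$-clique. Lemma 13 gives at most $6^kk^2q^3$ edges, with numbers of $O(k\log q)$ bits. A polynomial algorithm for coverage would thus solve Clique in time $2^{O(k)}q^{O(1)}$. Clique is $\mathrm W[1]$-complete.

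For the second claim, take a polynomial-size formula on $\nu$ variables. Negate it and push the negations to the leaves. Apply Lemma 13 with $L=\lceil\sqrt{\nu/d}\rceil$ and $q=2^L$. Coverage holds exactly when the original formula is unsatisfiable.

Since $12<2^4$, we have $M\le\nu^{O(1)}12^L\le2^{4\sqrt{\nu/d}}$ for large $\nu$. The assumed algorithm would decide satisfiability in time $2^{(4/5+o(1))\nu}$, contrary to the hypothesis. ∎

### 5.2 The Necessity of Replanning

**Theorem 15.** *Assume the Formula-SAT hypothesis. There are no constants $\kappa\ge1$ and $0<\varepsilon\le1$ for which every series-parallel problem with one delay and $b$-bit integer data can be preprocessed in time $M^\kappa b^{O(1)}$ so that, given an integer delay, reachability of the goal is decided in time $M^{1-\varepsilon}b^{O(1)}$.*

*Proof.* Suppose such constants exist, and put $\gamma=1/(2\kappa)$. Let $\varphi(x,y)$ have $\nu$ variables and $\sigma=\nu^{O(1)}$ leaves, where $x$ consists of $\lfloor\gamma\nu\rfloor$ of the variables. Form

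$$
\psi(y)=\bigvee_x\varphi(x,y).
$$

Push negations to the leaves. Replace the constants true and false by $y_1\vee\neg y_1$ and $y_1\wedge\neg y_1$. The result has at most $2\sigma2^{\gamma\nu}$ leaves.

Apply Lemma 13 with $d=1$, $L=\lceil\sqrt\nu\rceil$ and $q=2^L$, encoding $y$ in the bits of the delay. We obtain $M=2^{\gamma\nu+O(\sqrt\nu)}$ edges and $b=O(\nu)$.

Preprocess this network, and make one query for every assignment to $y$. Some query succeeds exactly when $\varphi$ is satisfiable. The total time is

$$
2^{\nu/2+O(\sqrt\nu)}+2^{(1-\gamma)\nu}\cdot2^{\gamma(1-\varepsilon)\nu+O(\sqrt\nu)}
=2^{(1-\gamma\varepsilon)\nu+O(\sqrt\nu)}.
$$

The saving $\gamma\varepsilon$ does not depend on the degree of the polynomial bounding $\sigma$. This contradicts the hypothesis. ∎

For each $\kappa$, the instances in this proof have $b=O(\log M)$. Polynomially bounded times and durations therefore suffice.

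## 6 Discussion

### 6.1 Consequences for Replanning in Advance

In the scheme of Hanou et al. [16], an agent precomputes responses to its own delay and recomputes after anyone else's. Our results show that this division cannot be avoided in general at polynomial cost. This holds even when the other agent keeps its route and speed and simply leaves late.

The lower bound needs many alternations between timetables and many distinct durations. For a fixed number of delays, bounding either quantity restores polynomial size, by Theorem 5 and Observation 6. In particular, such delay problems on uniform four- and eight-connected grids have polynomial-size universal plans.

Our bounds match only up to the constant in the exponent. We have not optimized that constant or implemented Algorithm 1. Delays that are discovered during execution lie outside our model.

### 6.2 Related Work

The closest results concern an unknown start time. Foschini, Hershberger and Suri [11] prove an $n^{\Theta(\log n)}$ bound for general piecewise linear first-in first-out edge functions, and a linear bound for the slopes that occur in SIPP. Thomas et al. [22] develop the latter case into a planning method. On graphs of bounded treewidth, even general slopes give polynomial size [3, 11]. Theorem 10 shows that one delayed obstacle forces superpolynomial size under both restrictions at once. We know of no earlier superpolynomial lower bound, or quasi-polynomial upper bound, for delayed obstacles.

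Without windows, an affine problem is a parametric shortest path problem. For one parameter, the upper bound is due to Gusfield [15] and the lower bound to Carstensen [5]; see also [13]. Chillara, Gajjar and Raja [6] treat several parameters. The windowless case of Theorem 4 belongs to that line of work. Its lower bounds rely on varying durations, which delay problems do not have.

Several of our tools are standard. Running a parallel algorithm on symbolic inputs goes back to Megiddo [7], and Mulmuley [19] counts the resulting cells round by round. Our addition is to use Lemma 1 to make this possible in the presence of windows. The unbalanced split in Theorem 15 follows Williams [23] and Abboud and Vassilevska Williams [2]. The new ingredient there is the network that reads the bits of a single delay.

Delays have also been studied in temporal graphs whose edges appear at isolated instants. Füchsle et al. [12] seek one route that tolerates adversarial delays. Brunelli et al. [4] and Deligkas et al. [8] choose the times of whole trips to improve reachability. These works ask different questions from the size of a contingency plan.

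## 7 Conclusion

For $d\le M^{1-\varepsilon}$ affine timing parameters, the worst-case size of a universal plan in SIPP is $M^{\Theta(d\log M)}$. The linear size of any-start-time plans is what keeps this bound below exponential. Pure delays already attain it, because a route that alternates between two timetables can read on the order of $\log^2M$ bits of their offset. Under the Formula-SAT hypothesis, no polynomial-time precomputation for another agent's delay improves on replanning by a polynomial factor in the worst case.
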